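# The label complexity of agnostic kernel ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active kernel ridge regression, the learner sees the kernel matrix of $n$ points and pays for every label it reads. The labels are arbitrary. The best known guarantee is that $O(d_\lambda/\epsilon)$ labels give a $(1+\epsilon)$-approximate solution, where $d_\lambda$ is the effective dimension. This bound is tight for some kernels and far from tight for others.

We give an explicit function $\Psi$ of the spectrum and of $\epsilon$ such that, for every kernel, $\Psi+2$ labels bring the expected objective within a factor $1+\epsilon$ of the optimum. When $\epsilon\Psi\gg\log n$, this is sharp up to factors $1+o(1)$ in the budget and in $\epsilon$, for most kernels with the given spectrum and against all adaptive algorithms. We also determine the label complexity of each individual kernel, up to constant factors in the same two quantities. Both upper bounds come with polynomial-time algorithms.

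## 1 Introduction

Kernel ridge regression fits a label vector $y\in\mathbb R^n$ by solving
$$
\min_{f\in \operatorname{range}(K)} J(f):=\|f-y\|^2+\lambda\, f^\top K^{+}f, \tag{1}
$$
where $K\succeq0$ is the kernel matrix of $n$ data points and $\lambda>0$. Linear ridge regression is the case $K=XX^\top$. The minimizer is $Hy$, where $H=K(K+\lambda I)^{-1}$. We write $h_1,\dots,h_n\in[0,1)$ for the eigenvalues of $H$.

Often the points are cheap, while each label requires an experiment or an annotator. The learner then knows $K$ but may read only $k$ entries of $y$. In the *agnostic* setting nothing is assumed about $y$, and the output $\hat f$ must satisfy
$$
\mathbb E\,J(\hat f)\le(1+\epsilon)\min_f J(f)\qquad\text{for every }y\in\mathbb R^n .
$$
The expectation is over the learner's random choices. The least $k$ for which this is possible is the *label complexity* of the kernel.

Existing bounds use the effective dimension $d_\lambda=\sum_j h_j$, and the best of them is $O(d_\lambda/\epsilon)$ [24]. Lower bounds of the same order are known for specially constructed instances [24] and, at constant accuracy, for certain kernels under a spectral growth condition [3]. These results leave the label complexity of a given spectrum, or of a given kernel, undetermined.

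**Contributions.** We address the following question: *how many labels does a given kernel need, and can they be chosen efficiently?* Throughout, $0<\epsilon\le1$.

(i) We propose MinimaxVS, a non-adaptive scheme based on volume sampling. With it we show that every kernel has label complexity at most $\Psi_\epsilon+2$, where
$$
\Psi_\epsilon=\inf_{\nu>0}\ \sum_{j=1}^n\Big(\sqrt{1+\nu h_j/\epsilon}-\sqrt{\nu(1-h_j)}\Big)_+^2 . \tag{2}
$$
This is at most $(1+1/\epsilon)d_\lambda$, and it can be smaller by a factor of order $n$.

(ii) We show that (2) is sharp, leading constant included. Fix any spectrum with $\epsilon\Psi_\epsilon\ge C\delta^{-6}\log(en)$. For all but an exponentially small fraction of eigenbases, every adaptive algorithm with accuracy $(1-\delta)\epsilon$ needs more than $(1-\delta)\Psi_\epsilon$ labels.

(iii) We give a polynomial-time algorithm that is competitive on every kernel. If some algorithm tailored to $K$ reaches accuracy $\epsilon$ with $k\geq1$ labels, ours reaches accuracy $(1+\delta)\epsilon$ with $O(k/\delta)$ labels.

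The proofs apply to general quadratic error criteria. One consequence is the sharp constant for randomized recovery from point values under power-law spectral decay.

## 2 Related work

We restrict attention to squared loss with arbitrary labels. For regression under constraints, see [16].

Without regularization, Chen and Price [6] show that $O(d/\epsilon)$ labels suffice in dimension $d$. Dereziński and Warmuth [11] obtain the factor $d+1$ from $d$ labels by volume sampling. Unbiased estimators with $O(d\log d+d/\epsilon)$ labels appear in [12], and Dolbeault and Chkifa [14] give explicit constants at every oversampling ratio.

With regularization, ridge leverage scores and related sketches replace $d$ by $d_\lambda$ [15, 2]. Avron et al. [3] apply this to signal reconstruction under adversarial noise. Rajaraman, Devvrit and Awasthi [24] prove the bound $O(d_\lambda/\epsilon)$, with constant success probability. Theirs is the closest earlier result to ours.

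Dereziński et al. [8] define minimax-optimal experimental designs for unbiased, unregularized estimation. They leave open both the approximation of the optimal design and the extension to biased estimators that use prior information. Contribution (iii) gives such an approximation for regularized problems with unrestricted estimators. For binary classification, Price and Zhou [23] give a competitive algorithm whose overhead is logarithmic in the size of the class.

In randomized approximation, Novak [21] studies optimal linear methods that use arbitrary linear measurements. Krieg [18] shows that point values attain the same polynomial rates. Formula (2) comes from a least favorable Gaussian prior, as does Pinsker's constant for white noise [22].

Several of our tools are known. Volume sampling and its oversampled analysis come from [13, 17]. Versions of the expectation identity in Lemma 4.4 appear in [25, 4, 9], and Dereziński et al. [10] show that random projections obey nearly the same formula in expectation. We also use matrix multiplicative weights [1], the difference estimator of survey sampling [5], and the fact that adaptivity does not help under a Gaussian prior [26].

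## 3 Our label selection scheme

We first restate (1) as the task of imputing $y$. Write $\|x\|_A^2=x^\top Ax$. Every $f\in\operatorname{range}(K)$ equals $H\hat y$ for some $\hat y$, and diagonalizing $K$ gives
$$
\min_fJ(f)=\|y\|^2_{I-H},\qquad J(H\hat y)-\min_fJ(f)=\|\hat y-y\|_H^2 .
$$
We say that an algorithm *solves $(A,B)$ with $k$ labels* if it always reads at most $k$ entries of $y$ and returns $\hat y$ with
$$
\mathbb E\,\|\hat y-y\|_A^2\le\|y\|_B^2\qquad\text{for every }y\in\mathbb R^n. \tag{3}
$$
The algorithm may be any measurable randomized procedure, adaptive or not. Let $k^\star(A,B)$ be the least such $k$. Problem (1) at accuracy $\epsilon$ corresponds to the *ridge pair*
$$
(A,B)=(H/\epsilon,\ I-H).
$$

A *linear design* is a random matrix $R$ with at most $k$ nonzero columns, drawn independently of $y$. It returns $\hat y=Ry$. For a linear design, (3) reads $\mathbb E\,(I-R)^\top A(I-R)\preceq B$.

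Suppose for a moment that $y\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Let $E_S$ consist of the columns of $I$ indexed by $S$, and let $\Sigma_S=E_S^\top\Sigma E_S$. Given $y_S$, the vector $y$ has mean $R_Sy$ and covariance $C_S$, where
$$
R_S=\Sigma E_S\Sigma_S^{-1}E_S^\top,\qquad C_S=(I-R_S)\Sigma(I-R_S)^\top=\Sigma-\Sigma E_S\Sigma_S^{-1}E_S^\top\Sigma .
$$
*Volume sampling* draws a set $S$ of size $k$ with probability proportional to $\det\Sigma_S$. This takes polynomial time [19].

**Our scheme.** Agnostic labels have no prior, so MinimaxVS generates a sequence of priors. Each one emphasizes the label vectors on which the earlier imputations did badly. The final design is a uniform mixture of the imputations found. No label is read until the last step.

> **Algorithm 1: MinimaxVS**
>
> **Input:** $A$, $B$, a budget $k$, and $\delta\in(0,1]$. If $k\ge n$, read and return $y$.
>
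> 1. Set $\eta=\delta/5$, $\beta=\eta^2/(2n)$ and $T=\lceil 2\eta^{-3}n\log(2n)\rceil$.
> 2. For $t=1,\dots,T$:
>    - Let $P_t$ be $\exp(\beta\sum_{u<t}M_u)$ divided by its trace.
>    - Set $W_t=(1-\eta)P_t+(\eta/n)I$ and $\Sigma=B^{-1/2}W_tB^{-1/2}$.
>    - Volume sample sets $S$ of size $k$ from $\Sigma$ until $\operatorname{tr}(AC_S)\le1+\eta$.
>    - Set $R_t=R_S$ and $M_t=B^{-1/2}(I-R_t)^\top A(I-R_t)B^{-1/2}$.
> 3. Draw $t$ uniformly from $\{1,\dots,T\}$ and return $\hat y=R_ty$.

## 4 Label complexity analysis

**Notation.** For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For symmetric $M$, the matrix $M_+$ is obtained by setting the negative eigenvalues to zero, and $M_S$ is the principal submatrix on $S$. For $\Sigma\succeq0$, put $\Pi(\Sigma)=\Sigma(I+\Sigma)^{-1}$. Our main quantity is
$$
\Psi(A,B)=\max\big\{\operatorname{tr}\Pi(\Sigma)\ :\ \Sigma\succeq0,\ \operatorname{tr}(B\Sigma)\le\operatorname{tr}(A\,\Pi(\Sigma))\big\}. \tag{4}
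$$
Running times refer to real arithmetic with exact eigendecompositions.

**Assumptions.** The first assumption is always in force. The other two are used only where stated.

**Assumption 1** (Definiteness). $A\succeq0$ and $B\succ0$.

**Assumption 2** (Normalization). $A+B\succeq I$.

**Assumption 3** (Bounded benchmark). $B\preceq I$.

Every ridge pair satisfies all three. The feasible set in (4) contains $0$ and is closed. It is also bounded, because $\operatorname{tr}(B\Sigma)\le\operatorname{tr}A$ on it. Hence the maximum is attained and $0\le\Psi<n$.

### 4.1 Guarantees

**Theorem 4.1** (Upper bound). *Let $k>\Psi(A,B)+1$ be an integer.*

*(a) Algorithm 1 solves $(A,(1+\delta)B)$ with $k$ labels, in expected time polynomial in $n$ and $1/\delta$.*

*(b) Some linear design solves $(A,B)$ with $k$ labels. In particular, $k^\star(A,B)\le\Psi(A,B)+2$.*

*(c) If $A$ and $B$ have a common orthonormal eigenbasis, with eigenvalues $a_j$ and $b_j$, then*
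$$
\Psi(A,B)=\inf_{\nu>0}\sum_j\Big(\sqrt{1+\nu a_j}-\sqrt{\nu b_j}\Big)_+^2 . \tag{5}
$$

For the ridge pair, (5) is (2). The value $\Psi$ does not change when $A$ and $B$ are conjugated by the same rotation. The next theorem shows that most rotations need essentially this many labels. Its proof is in Appendix A.

**Theorem 4.2** (Sharpness). *There is an absolute constant $C$ with the following property. Suppose that Assumption 2 holds and $\operatorname{tr}B\le2n$. Let $\delta\in(0,1)$, and suppose that $\Psi=\Psi(A,B)>0$ satisfies*
$$
\Psi\ge C\delta^{-6}\|A\|\log(en/\Psi).
$$
*If $O$ is uniform on $SO(n)$, then with probability at least $1-2e^{-\Psi}$,*
$$
k^\star\big(OAO^\top,\ (1-\delta)\,OBO^\top\big)>(1-\delta)\Psi .
$$

Particular eigenbases can be much easier than typical ones. To describe each instance, define
$$
\mathcal D=\{i:A_{ii}>2\},\qquad \mathcal L=\{1,\dots,n\}\setminus\mathcal D,\qquad \Delta=(A_{\mathcal L}-B_{\mathcal L})_+,\qquad N=|\mathcal D|+\operatorname{tr}\Delta .
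$$
Let $r$ be the number of eigenvalues of $B$ below $1/4$. The following theorem is proved in Appendix B.

**Theorem 4.3** (Every instance). *Under Assumption 3, $k^\star(A,B)\ge N/14$. For each $\delta\in(0,1]$, there is a linear design, computable in expected polynomial time, that solves $(A,(1+\delta)B)$ with at most*
$$
16N/\delta+2r+3
$$
*labels. If Assumption 2 also holds, this number is at most $227\,k^\star(A,B)/\delta+3$.*

Three comments on the ridge pair are in order.

(i) Since $\|A\|\le1/\epsilon$, Theorem 4.2 applies whenever $\epsilon\Psi_\epsilon\ge C\delta^{-6}\log(en)$. No condition on spectral decay is needed.

(ii) The set $\mathcal D$ consists of the points whose ridge leverage score $H_{ii}$ exceeds $2\epsilon$. Each of them contributes one to $N$. The remaining points contribute $\operatorname{tr}\big((1+1/\epsilon)H_{\mathcal L}-I\big)_+$ in total.

(iii) The eigenvectors can change the answer by a factor of order $1/\epsilon$. Let $H$ have rank $m$, with nonzero eigenvalues at least $1/2$. If $H$ is diagonal, $m$ labels suffice. If instead all $H_{ii}\le2\epsilon$, then $N\ge m(1/\epsilon-1)/2$.

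### 4.2 Proof of Theorem 4.1

We first bound the error of volume sampling under one Gaussian prior, and then pass to all label vectors. For (a) and (b) we may assume $k\le n-1$.

**A single prior.**

**Lemma 4.4.** *Let $\Sigma\succ0$ and $1\le k\le n-1$, and let $S$ be a volume sample of size $k$.*

- *If $\operatorname{tr}\Pi(\Sigma)\le k-1$, then $\mathbb E\,C_S\preceq\Pi(\Sigma)$.*
- *If $\operatorname{tr}\Pi(\Sigma)\ge k+1$, then $\mathbb E\,C_S\succeq\Pi(\Sigma)$.*

*Proof.* Write $\Sigma=U\operatorname{diag}(s)U^\top$. Let $\sigma_l$ be the $l$th elementary symmetric polynomial, with $\sigma_0=1$ and $\sigma_{-1}=0$. Let $s_{-j}$ be $s$ without its $j$th entry.

The function $\Sigma\mapsto\sum_{|S|=k}\det\Sigma_S=\sigma_k(s)$ is invariant under orthogonal conjugation. Its gradient is $\sum_S\det(\Sigma_S)E_S\Sigma_S^{-1}E_S^\top$. At $\operatorname{diag}(s)$ this gradient equals $\operatorname{diag}(\sigma_{k-1}(s_{-j}))_j$. By invariance,
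$$
\mathbb E\big[E_S\Sigma_S^{-1}E_S^\top\big]=U\operatorname{diag}\Big(\frac{\sigma_{k-1}(s_{-j})}{\sigma_k(s)}\Big)_jU^\top .
$$
Now use $\sigma_k(s)=\sigma_k(s_{-j})+s_j\sigma_{k-1}(s_{-j})$. It follows that $\mathbb E\,C_S$ has eigenvectors $U$ and eigenvalues
$$
\frac{s_j\rho_j}{s_j+\rho_j},\qquad \rho_j=\frac{\sigma_k(s_{-j})}{\sigma_{k-1}(s_{-j})}.
$$
The eigenvalues of $\Pi(\Sigma)$ are $s_j/(s_j+1)$. So it suffices to show that $\rho_j\le1$ in the first case and $\rho_j\ge1$ in the second. This is a form of Darroch's rule [7], and we include a proof.

Fix $j$, put $x=s_{-j}$ and $\mu=\sum_ix_i/(1+x_i)$, and abbreviate $\sigma_l^i=\sigma_l(x_{-i})$. For every $i$,
$$
\sigma_l(x)=\sigma^i_l+x_i\sigma^i_{l-1},\qquad \sigma^i_{k-1}>0,\qquad \sigma^i_k\,\sigma^i_{k-2}\le(\sigma^i_{k-1})^2,
$$
the last by Newton's inequalities.

Suppose that $\rho_j>1$. Then $\sigma^i_{k-1}>\sigma^i_{k-2}$ for every $i$. Otherwise we would have $\sigma^i_k\le\sigma^i_{k-1}\le\sigma^i_{k-2}$, which gives $\sigma_k(x)\le\sigma_{k-1}(x)$. By Euler's identity for the homogeneous polynomial $\sigma_{k-1}$,
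$$
k-1=\sum_i\frac{x_i\sigma^i_{k-2}}{\sigma^i_{k-1}+x_i\sigma^i_{k-2}}<\mu<\operatorname{tr}\Pi(\Sigma).
$$
This is impossible in the first case.

Suppose that $\rho_j<1$. In the same way, $\sigma^i_k<\sigma^i_{k-1}$ for every $i$, and
$$
k=\sum_i\frac{x_i\sigma^i_{k-1}}{\sigma^i_{k}+x_i\sigma^i_{k-1}}>\mu>\operatorname{tr}\Pi(\Sigma)-1 .
$$
This is impossible in the second case. ∎

We claim that if $k>\Psi(A,B)+1$, then volume sampling satisfies
$$
\mathbb E\operatorname{tr}(AC_S)\le\operatorname{tr}(B\Sigma)\qquad\text{for every }\Sigma\succ0. \tag{6}
$$
Rescaling $\Sigma$ leaves the law of $S$ unchanged and multiplies both sides by the same factor. Since $0<k-1<n$, we may therefore assume $\operatorname{tr}\Pi(\Sigma)=k-1$. This exceeds $\Psi(A,B)$, so $\Sigma$ is infeasible in (4). Lemma 4.4 then gives
$$
\mathbb E\operatorname{tr}(AC_S)\le\operatorname{tr}(A\Pi(\Sigma))<\operatorname{tr}(B\Sigma).
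$$

**All label vectors.**

**Lemma 4.5.** *Suppose that each round of Algorithm 1 uses a set $S$ with $\operatorname{tr}(AC_S)\le1+\eta$, however that set is found. Then*
$$
\frac1T\sum_{t=1}^T(I-R_t)^\top A(I-R_t)\preceq(1+\delta)B .
$$

*Proof.* We have $M_t\succeq0$ and $\operatorname{tr}(W_tM_t)=\operatorname{tr}(AC_S)\le1+\eta$. By the definition of $W_t$,
$$
\operatorname{tr}(P_tM_t)\le\frac{1+\eta}{1-\eta},\qquad \|M_t\|\le\operatorname{tr}M_t\le\frac{2n}{\eta}.
$$
Thus $0\preceq\beta M_t\preceq\eta I$, and so $\exp(\beta M_t)\preceq I+(1+\eta)\beta M_t$.

Let $Z_t=\operatorname{tr}\exp(\beta\sum_{u<t}M_u)$. The Golden–Thompson inequality gives
$$
Z_{t+1}\le Z_t\operatorname{tr}\big(P_t\exp(\beta M_t)\big)\le Z_t\exp\Big(\beta\,\frac{(1+\eta)^2}{1-\eta}\Big).
$$
Also $Z_1=n$ and $Z_{T+1}\ge\exp(\beta\|\sum_tM_t\|)$. Using $\eta\le1/5$, we obtain
$$
\Big\|\frac1T\sum_tM_t\Big\|\le\frac{\log n}{\beta T}+\frac{(1+\eta)^2}{1-\eta}\le\eta+(1+4\eta)=1+\delta .
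$$
Conjugating by $B^{1/2}$ proves the lemma. ∎

In every round, $\operatorname{tr}(B\Sigma)=\operatorname{tr}W_t=1$. By (6) and Markov's inequality, each draw is accepted with probability at least $\eta/(1+\eta)$. The algorithm therefore makes $O(\delta^{-4}n\log n)$ draws in expectation. Together with Lemma 4.5, this proves (a).

**Removing the factor $1+\delta$.** As $\theta\uparrow1$, the maximizers in (4) for $(A,\theta B)$ stay bounded, and all their limit points are feasible for $(A,B)$. Hence $k>\Psi(A,\theta B)+1$ for some $\theta<1$. Apply (a) to $(A,\theta B)$, with $\delta$ so small that $(1+\delta)\theta\le1$. This proves (b).

**The closed form.** Let $u_1,\dots,u_n$ be the common eigenbasis. Let $\Sigma$ be feasible in (4), and put $\pi_j=u_j^\top\Pi(\Sigma)u_j\in[0,1)$. Jensen's inequality for $x\mapsto x/(1-x)$ gives $u_j^\top\Sigma u_j\ge\pi_j/(1-\pi_j)$. For any $\nu>0$, feasibility therefore implies
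$$
\operatorname{tr}\Pi(\Sigma)\le\sum_j\Big[(1+\nu a_j)\pi_j-\nu b_j\frac{\pi_j}{1-\pi_j}\Big]. \tag{7}
$$
The $j$th bracket is concave in $\pi_j$. It is maximized at
$$
\pi_j(\nu)=\Big(1-\sqrt{\nu b_j/(1+\nu a_j)}\Big)_+,
$$
where it equals the $j$th term of (5). This proves "$\le$" in (5).

If $a_j\le b_j$ for all $j$, the sum in (5) tends to $0$ as $\nu\to\infty$, and equality holds. Otherwise, consider the continuous function
$$
g(\nu)=\sum_j\Big[a_j\pi_j(\nu)-b_j\frac{\pi_j(\nu)}{1-\pi_j(\nu)}\Big].
$$
It tends to $-\infty$ as $\nu\to0$, and to $\sum_j(\sqrt{a_j}-\sqrt{b_j})_+^2>0$ as $\nu\to\infty$. At a zero of $g$, the matrix
$$
\Sigma=\sum_j\frac{\pi_j(\nu)}{1-\pi_j(\nu)}\,u_ju_j^\top
$$
is feasible and attains equality in (7). This proves (c). ∎

## 5 Examples

### 5.1 The ridge objective

Apply $(\sqrt x-\sqrt z)_+^2\le(x-z)_+$ in (2), with $\nu=1$ and with $\nu=2$. This gives
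$$
\Psi_\epsilon\le(1+1/\epsilon)\,d_\lambda,\qquad \Psi_\epsilon\le\sum_j\big(2(1+1/\epsilon)h_j-1\big)_+ .
$$
Eigenvalues below $\epsilon/4$ do not enter the second bound, however many of them there are.

For a concrete gap, take $\epsilon=1$. Let $m$ of the $h_j$ equal $3/4$ and the rest equal $1/5$. The choice $\nu=5/3$ gives $\Psi_1\le3m/4$ for every $n$, while $d_\lambda\ge n/5$.

### 5.2 Prediction error

One may ask only for the oracle inequality $\mathbb E\|\hat y-y\|^2\le(1+\epsilon)\min_fJ(f)$, with no penalty on the output. This is the pair $(I,(1+\epsilon)(I-H))$. Taking $\nu=1/\epsilon$ in (5) gives
$$
\Psi\le(1+1/\epsilon)\sum_j\big(1-\sqrt{1-h_j}\big)^2\le(1+1/\epsilon)\operatorname{tr}(H^2).
$$
So for prediction, $\operatorname{tr}(H^2)$ can replace $d_\lambda=\operatorname{tr}H$. This pair satisfies Assumption 2 and $\operatorname{tr}B\le 2n$, so Theorem 4.2 applies once $\Psi\ge C\delta^{-6}\log(en)$.

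### 5.3 Power-law spectra

**Corollary 5.1.** *Let $\alpha>0$, and suppose that the $j$th largest eigenvalue of $K\succ0$ is at most $j^{-\alpha}$ for all $j$. For every $k\ge2$, some linear design with $k$ labels satisfies*
$$
\mathbb E\|\hat y-y\|^2\le \frac{c_\alpha}{(k-1)^{\alpha}}\;y^\top K^{-1}y\quad\text{for all }y,\qquad c_\alpha=(1+\alpha)\Big(\frac{\alpha}{\alpha+2}\Big)^{\alpha}.
$$
*No smaller constant is valid for all such kernels and all large $k$, even for adaptive algorithms.*

*Proof.* Put $p(x)=(1-x^{\alpha/2})_+$. Direct integration gives
$$
\Big(1+\frac1\alpha\Big)\int_0^1p^2\,dx=\int_0^1p\,dx=\int_0^1(1+\alpha)x^\alpha\frac{p}{1-p}\,dx=\frac{\alpha}{\alpha+2}. \tag{8}
$$
For $m>0$, take $A=I$ and $B=(1+\alpha)m^{-\alpha}K^{-1}$. With $\nu=1/\alpha$ in (5), comparison of the sum with the integral gives
$$
\Psi\le\Big(1+\frac1\alpha\Big)\sum_{j\ge1}p(j/m)^2<\frac{m\alpha}{\alpha+2}.
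$$
Choose $m$ so that the right side equals $k-1$, and apply Theorem 4.1(b).

For the converse, take $m=n$ and eigenvalues exactly $j^{-\alpha}$. Fix $\theta\in(0,1)$ and set $\pi_j=\theta p(j/n)$. By (8),
$$
\int_0^1(1+\alpha)x^\alpha\frac{\theta p}{1-\theta p}\,dx<\int_0^1\theta p\,dx .
$$
So for large $n$, the matrix $\Sigma$ with eigenvalues $\pi_j/(1-\pi_j)$ in the eigenbasis of $K$ is feasible in (4). As $\theta$ was arbitrary, $\Psi/n\to\alpha/(\alpha+2)$. Also $\operatorname{tr}B/n\to1$.

Theorem 4.2 thus applies for each fixed $\delta$ and all large $n$. For some eigenbasis, $k=\lfloor(1-\delta)\Psi\rfloor$ labels cannot achieve the error coefficient
$$
(1-\delta)(1+\alpha)n^{-\alpha}=(1+o(1))\,(1-\delta)^{1+\alpha}c_\alpha(k-1)^{-\alpha}.
$$
Letting $\delta\to0$ finishes the proof. ∎

## 6 Conclusions

The label complexity of agnostic kernel ridge regression is at most $\Psi_\epsilon+2$. When $\epsilon\Psi_\epsilon\gg\log n$, this is asymptotically sharp for a typical kernel with the given spectrum. For an individual kernel, the quantity $N$ gives the answer up to constant factors in the budget and the accuracy. In both cases, non-adaptive linear designs suffice.

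Our results concern expected loss on a finite pool, and both comparisons with the optimum allow a small relative change in $\epsilon$. The running time is polynomial but too large for big pools. Attaining (2) in time nearly linear in $n$ remains open.

## Appendix A: Proof of Theorem 4.2

The idea is that in a random basis, all sets of $k$ labels have nearly the same Bayes risk. No choice of labels can then do much better than volume sampling, whose risk Lemma 4.4 bounds from below. We begin with the standard reduction to fixed sets.

**Lemma A.1.** *If some algorithm solves $(A,B)$ with $k\le n$ labels, then $\min_{|S|=k}\operatorname{tr}(AC_S)\le\operatorname{tr}(B\Sigma)$ for every $\Sigma\succ0$.*

*Proof.* We may assume that the algorithm reads exactly $k$ distinct labels. Draw $y\sim\mathcal N(0,\Sigma)$. By (3), the expected error is at most $\operatorname{tr}(B\Sigma)$.

Fix the algorithm's random seed and an ordered sequence of $k$ distinct indices, with underlying set $S$. The event $\Omega$ that the algorithm queries this sequence is determined by $y_S$. On $\Omega$, the output is also a function of $y_S$. The vector $y-R_Sy$ is independent of $y_S$, with mean zero and covariance $C_S$. Hence
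$$
\mathbb E\big[\mathbf 1_\Omega\|\hat y-y\|_A^2\big]\ge\Pr(\Omega)\operatorname{tr}(AC_S).
$$
Sum over the sequences and average over the seed. ∎

We also use concentration on $SO(n)$ [20, Theorem 5.17]. If $\varphi:SO(n)\to\mathbb R$ is $L$-Lipschitz in the Frobenius norm and $O$ is uniform, then for every $t>0$,
$$
\Pr\big(|\varphi(O)-\mathbb E\varphi(O)|\ge t\big)\le2\exp\Big(-\frac{(n-2)t^2}{24L^2}\Big). \tag{9}
$$

**The prior.** Set $\eta=\delta/8$ and $C=1152\cdot8^6$. Let $\Sigma_0$ attain (4), and put $\Pi_0=\Pi(\Sigma_0)$ and $v=\operatorname{tr}(A\Pi_0)$. Feasibility gives $v\ge\operatorname{tr}(B\Sigma_0)\ge\operatorname{tr}(B\Pi_0)$. By Assumption 2,
$$
2v\ge\operatorname{tr}((A+B)\Pi_0)\ge\Psi .
$$
Since $v\le\|A\|\Psi$, it follows that $\|A\|\ge1/2$. The hypothesis of the theorem then gives $n>\Psi\ge576\eta^{-6}$.

Define
$$
\Pi_1=(1-\eta)\Pi_0,\qquad \Sigma=\Pi_1(I-\Pi_1)^{-1}+\frac{\eta\Psi}{n}I,\qquad w=\operatorname{tr}(A\,\Pi(\Sigma)).
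$$
The matrices $\Sigma_0$, $\Pi_1$ and $\Sigma$ commute. Comparing eigenvalues shows that $\Pi_1(I-\Pi_1)^{-1}\preceq\Sigma_0$, that $\Pi(\Sigma)\succeq\Pi_1$, and that
$$
\frac{\eta\Psi}{n}I\preceq\Sigma\preceq\frac1\eta I. \tag{10}
$$
Using $\operatorname{tr}B\le2n$, we get
$$
w\ge(1-\eta)v\ge\Psi/3,\qquad \operatorname{tr}(B\Sigma)\le v+2\eta\Psi\le(1+4\eta)v. \tag{11}
$$

Let $k=\lfloor(1-\eta)\Psi\rfloor-1$. Then $1\le k\le n-1$, $k\ge(1-\delta)\Psi$ and $\operatorname{tr}\Pi(\Sigma)\ge k+1$. For $|S|=k$, let $\varphi_S(O)=\operatorname{tr}(OAO^\top C_S)$, where $C_S$ is computed from the prior $O\Sigma O^\top$. By Lemma 4.4, for every $O$ a weighted average of the $\varphi_S(O)$ is at least $w$. Thus
$$
\max_S\varphi_S(O)\ge w\qquad\text{for every }O. \tag{12}
$$

**A Lipschitz bound.** Put $W=\Sigma^{1/2}A\Sigma^{1/2}$ and $Y=E_S^\top O\Sigma^{1/2}$. Let $P=Y^\top(YY^\top)^{-1}Y$ be the projection onto the row space of $Y$. Then $\varphi_S(O)=\operatorname{tr}(W(I-P))$.

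By (10), $\Sigma\preceq(2/\eta)\Pi(\Sigma)$, and so
$$
\|W\|_F^2\le\|W\|\operatorname{tr}W\le\frac{2\|A\|w}{\eta^2}.
$$
Let $Y'$ and $P'$ correspond to another rotation $O'$. The two projections have equal rank, so $\|P-P'\|_F^2=2\|(I-P)P'\|_F^2$. Since $(I-P)Y^\top=0$,
$$
(I-P)P'=(I-P)(Y'-Y)^\top(Y'Y'^\top)^{-1}Y' .
$$
By (10), $Y'Y'^\top\succeq(\eta\Psi/n)I$ and $\|Y'-Y\|_F^2\le\|O'-O\|_F^2/\eta$. Therefore
$$
\|P-P'\|_F^2\le\frac{2n}{\eta^2\Psi}\,\|O-O'\|_F^2 .
$$
Hence $\varphi_S$ is $L$-Lipschitz with $L^2=4n\|A\|w/(\eta^4\Psi)$.

**All sets at once.** Apply (9) with $t=\eta w$. Using $n-2\ge n/2$, then (11), and then the hypothesis on $\Psi$,
$$
\frac{(n-2)t^2}{24L^2}\ge\frac{\eta^6w\Psi}{192\|A\|}\ge\frac{\eta^6\Psi^2}{576\|A\|}\ge2\Psi\log(en/\Psi).
$$
There are at most $(en/k)^k\le(en/\Psi)^\Psi$ sets $S$. All the $\varphi_S(O)$ have the same mean, because the row space of $E_S^\top O$ is a uniformly random $k$-dimensional subspace. So with probability at least $1-2e^{-\Psi}$, they all lie within $\eta w$ of this mean.

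On that event, (12) and (11) give
$$
\min_S\varphi_S(O)\ge(1-2\eta)w\ge\frac{1-3\eta}{1+4\eta}\operatorname{tr}(B\Sigma)>(1-\delta)\operatorname{tr}(B\Sigma).
$$
By Lemma A.1, no algorithm solves $(OAO^\top,(1-\delta)OBO^\top)$ with $k$ labels. ∎

## Appendix B: Proof of Theorem 4.3

### B.1 The algorithm

The design reads the labels in $\mathcal D$ directly. It imputes the others to constant accuracy with MinimaxVS, and uses that imputation as a control variate for an importance sample. Below, $e_i$ is the $i$th coordinate vector of $\mathbb R^{\mathcal L}$.

> **Algorithm 2: MinimaxVS with a correction step**
>
> 1. Read $y_{\mathcal D}$. Let $y^0$ be the unique vector that agrees with $y$ on $\mathcal D$ and has $(By^0)_{\mathcal L}=0$. Write $z=(y-y^0)_{\mathcal L}$. Each entry of $z$ costs one label.
> 2. Run Algorithm 1 on $z$, with the pair $(I,8B_{\mathcal L})$, budget $2r+2$ and accuracy parameter $1$. Call its output $\tilde z$.
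> 3. Draw $s=\lceil16\operatorname{tr}\Delta/\delta\rceil$ indices $i_1,\dots,i_s$ independently, with probabilities $q_i=\Delta_{ii}/\operatorname{tr}\Delta$.
> 4. With $\Gamma=(B_{\mathcal L}+\Delta)^{-1}\Delta$, set
> $$\hat z=\Gamma\Big(\tilde z+\frac1s\sum_{l=1}^s\frac{z_{i_l}-\tilde z_{i_l}}{q_{i_l}}\,e_{i_l}\Big).$$
> 5. Return $\hat y=y^0+E_{\mathcal L}\hat z$.
>
> If $\mathcal L$ is empty or $\Delta=0$, return $y^0$ after step 1. If $s\ge n$, read and return all of $y$ instead.

The number of labels is at most $|\mathcal D|+2r+2+s\le16N/\delta+2r+3$. By the choice of $y^0$,
$$
\|y\|_B^2=\|y^0\|_B^2+\|z\|^2_{B_{\mathcal L}},\qquad \|\hat y-y\|_A^2=\|\hat z-z\|^2_{A_{\mathcal L}} .
$$

By interlacing, $B_{\mathcal L}$ has at most $r$ eigenvalues below $1/4$. Formula (5) with $\nu=1$ therefore gives $\Psi(I,8B_{\mathcal L})\le2r$. By Theorem 4.1(a),
$$
\mathbb E\|\tilde z-z\|^2\le16\,\|z\|^2_{B_{\mathcal L}}. \tag{13}
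$$

Let $D=B_{\mathcal L}+\Delta$. It dominates each of $A_{\mathcal L}$, $B_{\mathcal L}$ and $\Delta$, and $I-\Gamma=D^{-1}B_{\mathcal L}$. Hence
$$
(I-\Gamma)^\top A_{\mathcal L}(I-\Gamma)\preceq B_{\mathcal L}D^{-1}B_{\mathcal L}\preceq B_{\mathcal L},\qquad \Gamma^\top A_{\mathcal L}\Gamma\preceq\Delta D^{-1}\Delta\preceq\Delta. \tag{14}
$$
If $\Delta=0$, the first of these bounds already proves the guarantee.

Otherwise, note that $q_i=0$ implies $\Delta e_i=0$, and hence $\Gamma e_i=0$. So $\mathbb E[\hat z\mid\tilde z]=\Gamma z$. The bias–variance decomposition and (14) give
$$
\begin{aligned}
\mathbb E\big[\|\hat z-z\|^2_{A_{\mathcal L}}\,\big|\,\tilde z\big]
&\le\|(I-\Gamma)z\|^2_{A_{\mathcal L}}+\frac1s\sum_{i:\,q_i>0}\frac{\Delta_{ii}}{q_i}(z_i-\tilde z_i)^2\\
&\le\|z\|^2_{B_{\mathcal L}}+\frac{\operatorname{tr}\Delta}{s}\,\|z-\tilde z\|^2 .
\end{aligned}
$$
By (13), the expected error is at most $(1+\delta)\|z\|^2_{B_{\mathcal L}}\le(1+\delta)\|y\|_B^2$.

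### B.2 The lower bound

Let $k=k^\star(A,B)$ and fix $c\in(1,\sqrt2)$. By Lemma A.1, every round of Algorithm 1 has an acceptable set of size $k$. Lemma 4.5 then yields a linear design $R$ with $k$ labels such that
$$
\mathbb E\,(I-R)^\top A(I-R)\preceq c^2B\preceq c^2I. \tag{15}
$$
Let $p_i$ be the probability that column $i$ of $R$ is nonzero, so that $\sum_ip_i\le k$.

**Large diagonal entries.** The $i$th diagonal entry of (15) gives $(1-p_i)A_{ii}\le c^2$. Thus $p_i\ge1-c^2/2$ for $i\in\mathcal D$. Summing over $\mathcal D$ and letting $c\downarrow1$ gives $|\mathcal D|\le2k$.

**The remaining coordinates.** Put $F=A^{1/2}E_{\mathcal L}$, $G=A^{1/2}RE_{\mathcal L}$ and $\bar G=\mathbb EG$. Restricting (15) to $\mathcal L$ gives
$$
\mathbb E\,(F-G)^\top(F-G)\preceq c^2B_{\mathcal L}\preceq c^2I. \tag{16}
$$
By Jensen's inequality, $\|F-\bar G\|\le c$.

For $i\in\mathcal L$ we have $\|Fe_i\|\le\sqrt2$, so $(\mathbb E\|Ge_i\|^2)^{1/2}\le c+\sqrt2$. The vector $Ge_i$ vanishes outside an event of probability $p_i$. By the Cauchy–Schwarz inequality, $\|\bar Ge_i\|^2\le p_i(c+\sqrt2)^2$. Hence $\|\bar G\|_F\le(c+\sqrt2)\sqrt k$. Every orthogonal projection $Q$ of rank at most $k$ therefore satisfies
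$$
\|FQ\|_F\le\|(F-\bar G)Q\|_F+\|\bar G\|_F\le(2c+\sqrt2)\sqrt k. \tag{17}
$$

Let $P$ project onto the range of $\Delta$, and let $Q$ project onto the row space of the random matrix $GP$. Then $Q\preceq P$, $\operatorname{rank}Q\le k$ and $G(P-Q)=0$. By (17),
$$
\|(F-G)P\|_F^2\ge\|F(P-Q)\|_F^2\ge\operatorname{tr}(PA_{\mathcal L})-(2c+\sqrt2)^2k .
$$
By (16), the left side has expectation at most $c^2\operatorname{tr}(PB_{\mathcal L})$. Letting $c\downarrow1$,
$$
\operatorname{tr}\Delta=\operatorname{tr}\big(P(A_{\mathcal L}-B_{\mathcal L})\big)\le(2+\sqrt2)^2k\le12k .
$$
Together with $|\mathcal D|\le2k$, this gives $N\le14k$.

**The term $r$.** Suppose that Assumption 2 holds. Let the columns of $U\in\mathbb R^{n\times r}$ be orthonormal eigenvectors of $B$ with eigenvalues below $1/4$. Then $U^\top AU\succeq\frac34I$. The null space of $RU$ has dimension at least $r-k$, so (15) gives
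$$
\tfrac34(r-k)\le\mathbb E\,\|A^{1/2}(I-R)U\|_F^2\le c^2r/4 .
$$
Letting $c\downarrow1$ yields $r\le3k/2$. Algorithm 2 therefore reads at most
$$
224k/\delta+3k+3\le227k/\delta+3
$$
labels. ∎
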